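# The reach of gradient searches on filled functions with dynamic parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Huang, Pardalos and Xu (2001) suggested improving their filled functions by adjusting the parameters dynamically. We determine how far gradient searches in the unit ball of $R^n$ can reach with this freedom. The objective is smooth, or convex composite with a bounded number of components, and its data have bounds independent of $n$ up to order $k\ge2$. A search starts at distance $1/4$ from the known minimizer. It may change the filled function and the step length at will, provided that every step points outward with a margin $\kappa$. For every such objective, at least $(e^{-C/\kappa}n^{k-1/2})^n$ starting points are needed to approach all points of an outer shell. For fixed $\kappa$, a randomly placed ball of radius $\rho$ can be approached from one starting point with probability at most $\rho^n\exp(C(\sqrt n/\rho)^{1/k})$. For fixed $\kappa$, examples attain both bounds up to the constants, the second for large $n$ and $n^{1/2-k}\le\rho\le1/4$. Another example needs only two starting points once $\kappa\le c/\ln n$.

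**Key words:** Global optimization, Filled function, Dynamic parameters, Reachable set, Lower bound

## 1. Introduction

A filled function method leaves a local minimizer $x^*$ of an objective $F$ by descending an auxiliary function that has a maximum at $x^*$. The descent is tried from several starting points, often $2n$ perturbations of $x^*$ along the coordinate axes. The hope is that one of these searches meets a lower basin of $F$.

The method is due to Ge (1990) and Ge and Qin (1987). Xu et al. (2001) extended their functions to three general families, for smooth and convex composite objectives. They gave parameter thresholds above which $x-x^*$ is a descent direction, and closed by proposing dynamically adjusted parameters. Later work has produced many other forms (Lucidi and Piccialli, 2002; Zhang et al., 2004), including parameter-free ones (Wang et al., 2025). We know of no quantitative limit on what dynamic adjustment can achieve.

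The classical lower bounds (Nemirovsky and Yudin, 1983) do not supply one. They hide a deep well between finitely many evaluation points, whereas the searches generated by all parameter schedules can fill an open set. We therefore study the union of all these searches. A bound on this union applies to every adjustment rule, even one that knows $F$ and has unlimited time.

We consider gradient steps along which the outward direction retains a margin $\kappa$ (Definition 2.2), and objectives with dimension-free bounds on $k\ge2$ derivatives (Definition 2.1). Let $K_\kappa(F)$ be the number of starting points needed to reach a whole outer shell. We prove the following.

(i) For **every** objective in the class, $K_\kappa(F)\ge(e^{-C/\kappa}n^{k-1/2})^n$. For fixed $\kappa$ and $\rho$, all searches from one starting point together are at most $\exp(O(n^{1/(2k)}))$ times as likely as a single point to meet a randomly placed ball of radius $\rho$ (Theorem 3.5).

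(ii) For fixed $\kappa$, both orders are attained on suitable smooth objectives by each of the three families with $C^2$ ingredients, using only large parameter values (Theorem 4.2).

(iii) The critical margin has order $1/\ln n$. Above $C/\ln n$, every objective in the class needs at least $n^n$ starting points. Below $c/\ln n$, some smooth objective with dimension-free bounds needs at most two (Theorem 5.1).

The closest earlier work is in control theory. Ball et al. (1982) showed by compactness that finitely many controls cannot make an infinite-dimensional bilinear system exactly controllable. Shirikyan (2008) and Nersesyan and Nersisyan (2011) obtained related obstructions from covering numbers, and Zuyev et al. (2024) estimated Kolmogorov widths of reachable sets. A covering number controls the diameters of the pieces of a set. We control their Gaussian widths instead. This gains a factor $\sqrt n$ per dimension in the volume, which the sharp exponent requires, and our argument allows steps of any length. Covering numbers and local Gaussian widths are combined in a similar way by Mourtada (2023).

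Section 2 sets up the model. Section 3 proves the bounds for all objectives, smooth or non-smooth. Sections 4 and 5 give the examples for fixed and for small margins.

## 2. Definitions and assumptions

Let $n\ge2$. We normalize $x^*=0$ and $F(0)=0$, and take the closed Euclidean unit ball $B$ as the search region. We write $r=|x|$ and $\omega=\omega(x)=x/|x|$. Derivatives are measured in operator norm.

DEFINITION 2.1. *For integers $k\ge2$, $m\ge0$ and for $M\ge1$, the class $\mathcal F(k,m,M)$ consists of the functions $F=f_0+h(f_1,\dots,f_m)$ such that*

(i) *each $f_i$ is $C^k$ on $2B$, with $\|D^jf_i\|\le M$ for $1\le j\le k$;*

(ii) *$h:R^m\to R$ is convex, and its subgradients have $\ell_1$-norm at most $M$.*

The smooth case is $m=0$. In general, $\partial F(x)$ consists of the vectors $\nabla f_0(x)+\sum_i\mu_i\nabla f_i(x)$, where $\mu$ is a subgradient of $h$ at $(f_1(x),\dots,f_m(x))$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $k,m,M$ and may change from line to line.

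The three families of Xu et al. (2001) are
$$P=\psi(r_0+F)e^{-Aw(r^\beta)},\qquad Q=-\phi(F)e^{Aw(r^\beta)},\qquad U=-\eta(F)-Aw(r^\beta),$$
with $A>0$, $\beta\ge1$ and $w'\ge c_w>0$. Where $F>0$, each is a decreasing function of $H(F)+Aw(r^\beta)$, with $H=-\ln\psi(r_0+\cdot)$, $\ln\phi$ or $\eta$. The assumptions in Sections 3 and 4 of that paper make $H'$ positive and decreasing. A gradient step is therefore a positive multiple of
$$\omega+u\xi,\qquad \xi\in\partial F(x),\qquad u=\frac{H'(F(x))}{A\beta w'(r^\beta)r^{\beta-1}}.\tag{2.1}$$
We call $u$ the *gain*. More generally, a gradient step for any differentiable function of $F(x)$ and $|x|$ is a linear combination of $\omega$ and $\xi$.

DEFINITION 2.2. *Let $0<\kappa<1$. A search with margin $\kappa$ is a finite sequence $x^0,x^1,\dots$ in $B$, with $|x^0|=1/4$, such that*
$$x^{t+1}=x^t+a_t\omega(x^t)+b_t\xi^t,\qquad \xi^t\in\partial F(x^t),$$
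*where the real numbers $a_t,b_t$ satisfy*
$$\omega(x^t)^T(x^{t+1}-x^t)\ge\kappa(|a_t|+|b_t|).\tag{2.2}$$
*The reachable set $\mathcal R(x^0)$ is the closure of the set of all points of all such searches from $x^0$.*

Condition (2.2) is a uniform version of the property that $x-x^*$ is a descent direction. The thresholds of Xu et al. have the form
$$A_0=\frac{LH'(d)}{c_w\beta D^{\beta-1}},$$
where $L$ bounds $|\xi|$, $D$ is the radius of the simple basin and $d$ is a reference level. Suppose $A\ge(1+s)A_0$ with $s>0$. At points where $r\ge D$ and $F\ge d$, (2.1) gives $Lu\le1/(1+s)$. Hence (2.2) holds there with
$$\kappa=\frac{s}{1+s}\cdot\frac{L}{1+L}.$$
At points where $\omega^T\xi\ge\kappa$, it holds for every $A>0$.

Apart from (2.2), the coefficients are arbitrary. Thus $\mathcal R(x^0)$ accounts for changes of the parameters, of the form of the filled function and of the step length. It also contains every line-search trial point in $B$ along an admissible direction.

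DEFINITION 2.3. *$K_\kappa(F)$ is the least number, possibly infinite, of starting points whose reachable sets cover the shell $\{3/4\le|x|\le1\}$. For $\rho\ge0$, put*
$$V_\rho(x^0)=\operatorname{vol}\big((\mathcal R(x^0)+\rho B)\cap B\big)/\operatorname{vol}B.$$

So $V_\rho(x^0)$ is the probability that a ball of radius $\rho$, with center uniformly distributed in $B$, meets $\mathcal R(x^0)$. For a single point away from the boundary, this probability is $\rho^n$.

For a bounded nonempty set $S$ in a Euclidean space, define its *width* by
$$\gamma(S)=E\sup_{y\in S}|g^Ty|,$$
where $g$ is a standard Gaussian vector. We use three facts.

(W1) The width is homogeneous, and subadditive under unions, Minkowski sums and Cartesian products. It is unchanged on passing to the closed absolutely convex hull $\operatorname{aco}S$. Also $\gamma(\{y\})=\sqrt{2/\pi}\,|y|$.

(W2) If $0\in S$, $G$ is $\Lambda$-Lipschitz on $S$ and $G(0)=0$, then $\gamma(G(S))\le2\Lambda\gamma(S)$.

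(W3) For $S\subset R^n$, we have $\operatorname{vol}(\overline S+\rho B)/\operatorname{vol}B\le(\rho+2\gamma(S)/\sqrt n)^n$.

The first is elementary. For the second, the Sudakov–Fernique inequality (Vershynin, 2018, Section 7.2) gives $E\sup_S g^TG(y)\le\Lambda E\sup_S g^Ty$. Apply it to $G$ and $-G$, and note that both suprema are nonnegative. The third follows from $E|g|\ge\sqrt n/2$ and Urysohn's inequality (Pisier, 1989, Chapter 1), which states that
$$(\operatorname{vol}K/\operatorname{vol}B)^{1/n}\le E\sup_{y\in K}g^Ty\,/\,E|g|$$
for compact convex $K$.

## 3. Filled functions with dynamic parameters

We first consider a more general iteration. Let $q\ge1$, and let $X_1,\dots,X_\nu$ be $C^q$ vector fields on $R^n$ with $\|D^jX_i\|\le M$ for $0\le j\le q$. A *step* is a move
$$x\mapsto x+\sum_iu_iX_i(x),$$
and its *size* is $\sum_i|u_i|$. Until the end of Theorem 3.4, constants depend only on $q,\nu,M$.

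The proof uses the elementary differentials of Butcher's theory (Hairer et al., 2006). The boxes below are modeled on those of Nagel et al. (1985), and the blockwise counting follows the pattern of Kolmogorov and Tikhomirov (1959).

The expressions $X_i$ are elementary differentials of order one. If $Y_1,\dots,Y_j$ are elementary differentials, so is $D^jX_i[Y_1,\dots,Y_j]$. Its order is $1+|Y_1|+\dots+|Y_j|$, where $|Y|$ denotes the order of $Y$. Let $\mathcal T$ be the finite set of such formal expressions of order at most $q$.

Each $Y\in\mathcal T$ defines a field whose derivatives of orders $0,\dots,q+1-|Y|$ are bounded by $C$. By the product rule, $D^jY[Z_1,\dots,Z_j]$ is a sum of elementary differentials of order $|Y|+\sum_i|Z_i|$, whenever this number is at most $q$.

For $z\in R^n$, $\alpha\in R^{\mathcal T}$ and $s>0$, put
$$v_z(\alpha)=\sum_{Y\in\mathcal T}\alpha_YY(z),\qquad \Pi_s=\{\alpha:\ |\alpha_Y|\le s^{|Y|}\text{ for all }Y\}.$$
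We give $\alpha_Y$ the weight $|Y|$. On $\Pi_s$ we use the normalized coordinates $\bar\alpha_Y=\alpha_Y/s^{|Y|}$.

LEMMA 3.1. *There are polynomials $p_{YZ}(\alpha)$, depending only on $q$ and $\nu$, with the following properties.*

(i) *$p_{YY}=1$, and $p_{YZ}=0$ if $Z\ne Y$ and $|Z|\le|Y|$. If $|Z|>|Y|$, then $p_{YZ}$ is homogeneous of weight $|Z|-|Y|$.*

(ii) *For every $z$ and $s>0$, the remainder*
$$R_Y(\alpha)=Y(z+v_z(\alpha))-\sum_Zp_{YZ}(\alpha)Z(z)$$
*has norm at most $Cs^{q+1-|Y|}$ on $\Pi_s$. If $s\le1$, it is also $Cs^{q+1-|Y|}$-Lipschitz in $\bar\alpha$.*

*Proof.* Put $j=q+1-|Y|$. Expand $Y(z+v)$ by Taylor's formula to degree $j-1$. The Taylor remainder has norm at most $C|v|^j$, and its derivative has norm at most $C|v|^{j-1}$.

Substitute $v=v_z(\alpha)$. By the product rule above, the monomials of weight at most $j-1$ add up to $\sum_Zp_{YZ}(\alpha)Z(z)$, with polynomials satisfying (i). The other monomials have weight at least $j$ and bounded vector coefficients.

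For $s\le1$, the vector $v_z(\alpha)$ has norm at most $Cs$ and is $Cs$-Lipschitz in $\bar\alpha$. This gives both claims of (ii). For $s>1$, the definition of $R_Y$ directly gives the bound $C+Cs^{j-1}\le Cs^j$. □

Fix a small $\delta>0$. A *cell with error at most $\varepsilon$* is a set
$$z+v_z(\Pi_\delta)+W,\qquad \gamma(W)\le\varepsilon.$$
The next lemma splits a larger box into cells. The number of cells depends only on the ratio of the two scales.

LEMMA 3.2. *If $s\ge\delta$, then $z+v_z(\Pi_s)$ is covered by at most $(Cs/\delta)^C$ cells with error at most $C\delta^{q+1}$.*

*Proof.* Put $t=c(\delta/s)^{q+1}$. Cover $\Pi_s$ by at most $(Cs/\delta)^C$ sets $\alpha^0+t\Pi_s$ with $\alpha^0\in\Pi_s$. Fix one of them and let $z'=z+v_z(\alpha^0)$.

Given $\alpha\in t\Pi_s$, solve
$$\sum_Y\alpha'_Yp_{YZ}(\alpha^0)=\alpha_Z,\qquad Z\in\mathcal T.$$
By Lemma 3.1(i), this system is triangular with unit diagonal. Induction on the order gives $|\alpha'_Z|\le Cts^{|Z|}$. Thus $\alpha'\in\Pi_\delta$ if $c$ is small. The definition of $R_Y$ gives
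$$z+v_z(\alpha^0+\alpha)=z'+v_{z'}(\alpha')-\sum_Y\alpha'_YR_Y(\alpha^0).$$
By Lemma 3.1(ii), each term of the last sum lies in a fixed segment centered at zero, of length at most $Cts^{q+1}\le C\delta^{q+1}$. Now apply (W1). □

For an integer $l\ge1$, a *block of type $l$* is a sequence of steps of total size at most $l\delta$, in which the steps before the last have total size at most $\delta$.

LEMMA 3.3. *Let $\delta\le c$. The end points of all blocks of type $l$ that start in a given cell with error at most $\varepsilon$ are covered by at most $(Cl)^C$ cells with error at most*
$$\varepsilon+Cl\delta(\varepsilon+\delta^q).$$

*Proof.* Write the current point as $z+v_z(\alpha)+y$, where initially $\alpha\in\Pi_\delta$ and $y\in W$. A step is represented exactly by the simultaneous updates
$$\alpha_Z\leftarrow\alpha_Z+\sum_iu_ip_{X_iZ}(\alpha),\qquad y\leftarrow y+\sum_iu_iG_i(\alpha,y),$$
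where
$$G_i(\alpha,y)=X_i(z+v_z(\alpha)+y)-X_i(z+v_z(\alpha))+R_{X_i}(\alpha).$$

The polynomial $p_{X_iZ}$ has weight $|Z|-1$, so it involves only coordinates of order less than $|Z|$. Induction on the order shows that $\alpha\in\Pi_{C_1\delta}$ before every step of the block. It follows that $\alpha\in\Pi_{C_2l\delta}$ at the end. We take $C_1,C_2\ge1$ and assume $C_1\delta\le1$.

Let $W'$ consist of zero and all values of $y$ that occur before a step of one of these blocks. This set is bounded, because the $G_i$ are bounded for $\alpha\in\Pi_{C_1\delta}$. Put
$$\mathcal G=\bigcup_iG_i(\Pi_{C_1\delta}\times W'),\qquad \Lambda=\delta^q+\gamma(W').$$

On this domain, $G_i$ is $M$-Lipschitz in $y$. It is also $C\Lambda$-Lipschitz in $\bar\alpha$. For $q=1$, this holds because each of its three terms is $C\delta$-Lipschitz. For $q\ge2$, it follows from Lemma 3.1(ii) and
$$\|DX_i(x+y)-DX_i(x)\|\le M|y|\le C\gamma(W').$$

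Hence $G_i$ is a $C$-Lipschitz function of $(\Lambda\bar\alpha,y)$, and it vanishes at $(0,0)$. This pair ranges over $[-\Lambda,\Lambda]^{\mathcal T}\times W'$, whose width is at most $C\Lambda$. By (W2),
$$\gamma(\mathcal G)\le C(\delta^q+\gamma(W')).$$
On the other hand, $W'\subset\{0\}\cup(W+\delta\operatorname{aco}\mathcal G)$, so
$$\gamma(W')\le\varepsilon+\delta\gamma(\mathcal G).$$
For small $\delta$, these inequalities give $\gamma(\mathcal G)\le C(\varepsilon+\delta^q)$.

All end points lie in
$$z+v_z(\Pi_{C_2l\delta})+W+l\delta\operatorname{aco}\mathcal G.$$
Lemma 3.2 and (W1) finish the proof. □

THEOREM 3.4. *Let $T\ge1$ and $N\ge1$. The points reached from a given point by steps of total size at most $T$ are covered by at most $e^{CTN}$ translates of sets of width at most $e^{CT}N^{-q}$.*

*Proof.* Take $\delta=c/N$. Divide a sequence of steps into blocks, closing a block as soon as its size exceeds $\delta$. A closed block of size $s$ has type $\lceil s/\delta\rceil\le2s/\delta$. Any steps left over form a block of type one. The types therefore have sum at most $J=2T/\delta+1$, and there are at most $2^J$ sequences of types.

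Fix one such sequence. Start from the cell centered at the given point with $W=\{0\}$, and apply Lemma 3.3 repeatedly. Since $(Cl)^C\le e^{C'l}$, at most $e^{CJ}$ cells result. A block of type $l$ multiplies $\varepsilon+\delta^q$ by at most $1+Cl\delta$. The final errors are thus at most $e^{CJ\delta}\delta^q\le e^{CT}\delta^q$.

Finally, cover $\Pi_\delta$ by at most $(C/\delta)^C\le e^{CN}$ translates of $[-\delta^q,\delta^q]^{\mathcal T}$. This covers each final cell by translates of sets of width at most $C\delta^q+e^{CT}\delta^q$. □

We now return to filled functions.

THEOREM 3.5. *Let $F\in\mathcal F(k,m,M)$ and $0<\kappa<1$. For searches with margin $\kappa$ and every starting point $x^0$,*
$$V_0(x^0)\le\big(e^{C/\kappa}n^{1/2-k}\big)^n,\qquad K_\kappa(F)\ge\big(e^{-C/\kappa}n^{k-1/2}\big)^n.\tag{3.1}$$
*For $0<\rho\le1$,*
$$V_\rho(x^0)\le\rho^n\exp\big(C_\kappa(\sqrt n/\rho)^{1/k}\big),\tag{3.2}$$
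*where $C_\kappa$ depends only on $k,m,M,\kappa$.*

*Proof.* By (2.2),
$$|x^{t+1}|\ge\omega(x^t)^Tx^{t+1}\ge|x^t|+\kappa(|a_t|+|b_t|).$$
Hence $|x^t|\ge1/4$ and $\sum_t(|a_t|+|b_t|)\le1/\kappa$.

Multiply the $m+2$ fields $x,\nabla f_0,\dots,\nabla f_m$ by a fixed smooth function of $|x|^2$ that equals one on $B$ and vanishes for $|x|^2\ge3$. The resulting fields satisfy the assumptions of this section with $q=k-1$ and bounds independent of $n$. Every search is a sequence of steps for these fields, of total size at most $(4+M)/\kappa$. Theorem 3.4 and (W3) give, for every $N\ge1$,
$$V_\rho(x^0)\le e^{CN/\kappa}\big(\rho+e^{C/\kappa}N^{1-k}n^{-1/2}\big)^n.$$

Taking $\rho=0$ and $N=n$ proves the first part of (3.1). The second follows because the outer shell has relative volume $1-(3/4)^n\ge1/4$.

For (3.2), take $N=(\sqrt n/\rho)^{1/k}$. The right-hand side becomes
$$\rho^ne^{CN/\kappa}\big(1+e^{C/\kappa}N/n\big)^n\le\rho^ne^{C_\kappa N}.\qquad\square$$

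COROLLARY 3.6. *Let $F\in\mathcal F(k,m,M)$ and $0<\rho\le1/4$. Given fewer than*
$$\tfrac12(1/\rho-1)^n\exp\big(-C_\kappa(\sqrt n/\rho)^{1/k}\big)$$
*starting points, there is a closed ball of radius $\rho$ in $\{1/4<|x|<1\}$ that no search with margin $\kappa$ from these points enters. This remains true after any smooth function supported in the ball is subtracted from $F$.*

*Proof.* The possible centers have relative volume $(1-\rho)^n-(1/4+\rho)^n\ge(1-\rho)^n/2$. By (3.2), one of the balls misses all the reachable sets. The modification does not change subgradients outside this ball. By induction on the number of steps, every search for the modified objective is a search for $F$. □

In particular, the ball can be made to contain all global minimizers over $B$. For fixed $\rho$, this needs only derivative bounds independent of $n$. Then no schedule with margin $\kappa$ finds a global minimizer from the given starting points.

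## 4. Filled functions with large parameters

This section shows that the bounds of Theorem 3.5 are attained for fixed $\kappa$. The objective has thin shells, in each of which lowering $A$ moves one coordinate of the search direction.

Fix a smooth $\theta:R\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For an integer $1\le N\le n$, put
$$\ell=\frac1{16N},\qquad r_{ji}=\frac14+(4j-4+i)\ell,$$
and define
$$S_N(x)=\varepsilon_0\ell^k\sum_{j=1}^N\sum_{i=0}^3\theta\Big(\frac{r-r_{ji}}\ell\Big)\sin\Big(\frac{\omega_j}\ell+\frac{i\pi}2\Big),\qquad F_N(x)=\frac{r^2}4+S_N(x).$$

The terms of $S_N$ have disjoint supports in $\{1/4<r<1/2\}$. There the derivatives of $r$ and $\omega_j$ have bounds independent of $n$. Hence $\|D^jS_N\|\le C\varepsilon_0\ell^{k-j}$ for $j\le k$. Choose $\varepsilon_0\in(0,1]$, depending only on $k$, so that all these norms are at most $1/16$.

Then $F_N\in\mathcal F(k,0,1)$, and zero is its only stationary point. Moreover,
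$$\omega^T\nabla F_N\ge\tfrac1{16},\qquad \tfrac1{64}\le F_N\le\tfrac14\qquad\text{for }\tfrac14\le r\le1.\tag{4.1}$$

Fix one of the families $P,Q,U$, with $H$ and $w$ of class $C^2$ on $(0,\infty)$, and fix a parameter value $A_1$. Let $u_1(x)$ be the corresponding gain. By (2.1) and (4.1), on $\{1/4\le r\le1\}$ it has a lower bound $u_0\in(0,1]$ independent of $n$ and $N$. We consider trajectories of
$$\dot x=\omega+u\nabla F_N(x),\tag{4.2}$$
where $u$ switches finitely often between $u_1(x)$ and zero.

The gain zero is the limit $A\to\infty$. By the convergence of Euler's method, each such trajectory is a limit of sequences of gradient steps for the chosen family with finite $A\ge A_1$. The steps can be taken short enough to decrease the filled function in use.

LEMMA 4.1. *Put $\sigma=u_0\varepsilon_0\ell^k/4$. Suppose that $|y^0|\ge3/4$ and*
$$y^1-y^0\in[-\sigma,\sigma]^N\times\{0\}^{n-N}.$$
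*Then a trajectory of (4.2) with at most $2N$ switches leads from $\omega(y^0)/4$ to $\omega(y^1)/2$.*

*Proof.* When $u=0$, the direction $\omega$ is constant. In the middle half of the shell $r_{ji}\le r\le r_{ji}+\ell$, equation (4.2) reads
$$\dot r=1+\frac{ur}2,\qquad \dot\omega=\frac{u\varepsilon_0\ell^{k-1}}{r^2}\cos\Big(\frac{\omega_j}\ell+\frac{i\pi}2\Big)(e_j-\omega_j\omega).$$
Thus $\omega=y/|y|$, where
$$\frac{dy}{dr}=\frac{|y|\,u\,\varepsilon_0\ell^{k-1}}{r^2(1+ur/2)}\cos\Big(\frac{\omega_j}\ell+\frac{i\pi}2\Big)e_j.\tag{4.3}$$
Only the $j$th coordinate of $y$ changes.

We change the coordinates of $y^0$ into those of $y^1$ one at a time. Since $\sigma\sqrt N\le1/1024$, we have $|y|\ge1/2$ throughout.

For coordinate $j$, choose $i$ so that the cosine in (4.3) has the required sign and absolute value at least $1/\sqrt2$. Switch to $u_1$ on entering the middle half of that shell. While $y_j$ moves by at most $\sigma$, the argument of the cosine changes by at most $2\sigma/\ell\le1/32$. The cosine therefore keeps its sign, and its absolute value stays above $1/2$.

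Since $r\le1/2$ and $u\ge u_0$, (4.3) gives
$$|dy_j/dr|\ge\tfrac45u_0\varepsilon_0\ell^{k-1}.$$
So $y_j$ reaches $y^1_j$ before $r$ has increased by $\ell/2$. At that moment, switch back to $u=0$. □

We also need two standard volume facts. If $B^j$ is the unit ball of $R^j$, then $(\operatorname{vol}B^j)^{1/j}$ decreases with $j$ and is at most $C/\sqrt j$. Placing a unit cube at each lattice point then gives
$$\#\{z\in Z^n:\ |z|\le R\}\le(R+\sqrt n/2)^n\operatorname{vol}B\le(C+CR/\sqrt n)^n.\tag{4.4}$$

THEOREM 4.2. *Fix $k\ge2$, $0<\kappa<1$, one of the three families with $H,w\in C^2$, and any sufficiently large $A_1$. There are constants $C,c,n_0$, depending only on these data, such that the following hold, even if only gradient steps for this family with $A\ge A_1$ are allowed.*

(i) *$K_\kappa(F_n)\le(Cn^{k-1/2})^n$.*

(ii) *If $n\ge n_0$ and $n^{1/2-k}\le\rho\le1/4$, then for a suitable $N$ the objective $F_N$ satisfies*
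$$V_\rho(x^0)\ge\rho^n\exp\big(c(\sqrt n/\rho)^{1/k}\big)$$
*at every starting point $x^0$.*

*Proof.* Take $A_1$ so large that $u_1\le1/\kappa-1$ for $1/4\le r\le1$. By (4.1), this choice is independent of $n$ and $N$, and every gradient step with $A\ge A_1$ has margin $\kappa$. Continue the trajectory of Lemma 4.1 with $u=0$. This shows that
$$t\,\omega(y^1)\in\mathcal R(\omega(y^0)/4)\qquad\text{for }1/2\le t\le1.\tag{4.5}$$

(i) Let $N=n$. Given a unit vector $y^1$, round its coordinates toward zero to obtain $y^0\in\sigma Z^n$. Then $3/4\le|y^0|\le1$, so (4.5) applies. Since $1/\sigma\le Cn^k$, (4.4) bounds the number of possible $y^0$ by $(Cn^{k-1/2})^n$.

(ii) Put $y^0=4x^0$. By (4.5), the reachable set contains the cube
$$\tfrac58\big(y^0+[-\sigma,\sigma]^N\times\{0\}^{n-N}\big),$$
which lies in $\{1/2\le r\le3/4\}$. Add to it a ball of radius $\rho$ in the other $n-N$ coordinates. The resulting set lies in $B$, within distance $\rho$ of $\mathcal R(x^0)$. With $\lambda=(\sqrt n/\rho)^{1/k}$, we obtain
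$$V_\rho(x^0)\ge\sigma^N\rho^{n-N}\frac{\operatorname{vol}B^{n-N}}{\operatorname{vol}B^n}\ge\rho^n\Big(\frac{c\sigma\sqrt n}\rho\Big)^N\ge\rho^n\Big(\frac{c_1\lambda}N\Big)^{kN}$$
for a constant $c_1\in(0,1]$.

Choose $N=\lfloor c_1\lambda/e\rfloor$. Since $n^{1/(2k)}\le\lambda\le n$, for large $n$ we have $1\le N\le n$ and $N\ge c\lambda$. The last expression is then at least $\rho^ne^{c\lambda}$. □

The trajectories above use at most $2n$ switches, and for continuous trajectories this order is necessary. If $A$ is constant on each of $j$ consecutive arcs, the end point is a $C^1$ function of $j$ parameter values and $j$ durations. For $2j<n$, such end points form a set of measure zero.

## 5. Filled functions with small margins

By (3.1), $K_\kappa(F)\ge n^{(k-1)n}\ge n^n$ whenever $\kappa\ge C/\ln n$. We now show that this restriction on $\kappa$ has the right order. A small margin lets a search linger in a shell where nearby directions separate exponentially.

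THEOREM 5.1. *For each $k\ge2$ there are constants $M_0,C,c$ with the following property. For all $n\ge2$ and $0<\kappa\le1/16$, some $F\in\mathcal F(k,0,M_0)$ satisfies*
$$K_\kappa(F)\le2\big(C+Ce^{-c/\kappa}n^{k-1/2}\big)^n.$$
*If also $\kappa\le c/\ln n$, then $K_\kappa(F)\le2$. Both statements hold using only gradient steps, with $A>0$, for any one of the three families with $H,w\in C^2$.*

*Proof.* Fix smooth functions $\chi,\zeta:R\to[0,1]$ supported in $(1/2,3/4)$. Let $\chi=1$ on $I=[0.6,0.65]$, and let $\zeta=1$ near the support of $\chi$. Fix $\tau>0$ with $\tau\max|\zeta'|\le1/8$, and put
$$F(x)=\int_0^r\Big((1-\chi(t))\frac t2+\kappa\chi(t)\Big)dt+S_n(x)-\tau\zeta(r)\omega_1.$$
Its derivatives up to order $k$ on $2B$ have bounds depending only on $k$, and $F=F_n$ for $r\le1/2$.

For $r\ge1/4$ we have $\omega^T\nabla F\ge\kappa$. Indeed, on the support of $\chi$ this derivative is a convex combination of $r/2$ and $\kappa$, and elsewhere it is at least $1/16$. Hence every gradient step with $A>0$ has margin $\kappa$.

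We still have $1/64\le F\le1/4$ for $1/4\le r\le1$. We can therefore choose $A_1$ so small that its gain is at least $1/\kappa$ there. Lemma 4.1 applies with $N=n$ and $u_0=1$, so $\sigma=cn^{-k}$.

Let $\vartheta$ be the angle between $\omega$ and $e_1$. For $r\in I$, the equation $\dot x=\omega+u\nabla F$ moves $\omega$ along a meridian from $e_1$ to $-e_1$, with
$$\dot r=1+u\kappa,\qquad \dot\vartheta=\frac{u\tau\sin\vartheta}{r^2}.$$
When $u\ge1/\kappa$, this gives
$$\frac d{dr}\ln\tan\frac\vartheta2\ge\frac\tau{2\kappa}.$$

Put $s=\exp(-\tau/(80\kappa))$. The interval $I$ has length $1/20$. A trajectory entering it with $\tan(\vartheta/2)=s$ can therefore attain any value of $\tan(\vartheta/2)$ in $[s,1/s]$. It keeps that value after a switch to $u=0$.

To cover the outer shell, it is now enough to reach at radius $1/2$ all directions with $\tan(\vartheta/2)\le s$ or $\tan(\vartheta/2)\ge1/s$. Each such direction $y^1$ is within distance $2s$ of $e_1$ or $-e_1$. Round the coordinates of $y^1\mp e_1$ toward zero to obtain a point $\sigma z$, with $z\in Z^n$ and $|z|\le2s/\sigma$. Lemma 4.1 applies with $y^0=\pm e_1+\sigma z$. Hence
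$$K_\kappa(F)\le2\,\#\{z\in Z^n:\ |z|\le2s/\sigma\}.$$

The first claim follows from (4.4). If $\kappa\le c/\ln n$ with $c$ small, then $2s<\sigma$, and only $z=0$ is counted. □

The trajectories in Theorems 4.2(i) and 5.1 are rays beyond radius $3/4$, and radial steps satisfy (2.2) for every objective. The bounds on $K_\kappa$, as defined in Section 2, therefore persist when lower basins are added anywhere in the outer shell.

## 6. Concluding remarks

For a fixed margin, the least value of $K_\kappa(F)^{1/n}$ over $\mathcal F(k,m,M)$ has exact order $n^{k-1/2}$. Dynamic parameters can thus make finitely many starting points sufficient, but even the most favorable objective in the class needs super-exponentially many. The families of Xu et al. already attain this order. No other function of $F(x)$ and $|x-x^*|$ improves it for gradient searches with a fixed margin. A bounded number of starting points can suffice only when the margin is $O(1/\ln n)$, and for $M\ge M_0$ a margin of that order is enough for some objectives.

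The schedules in the examples use knowledge of the target. They establish sharpness and are not proposed as algorithms. The model does not include quasi-Newton or momentum steps, or searches that continue along the boundary. Their reach remains to be determined.
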